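# Sharp Ultimate Bounds for Riemannian Lyapunov Optimizers: The Error Floor as a Quadrature Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Patil and Dixon proved that a Riemannian Lyapunov Optimizer (RLO) with step size $h$ converges linearly to an error floor of size $O(h)$ under the Polyak-Łojasiewicz (PL) condition. We determine the worst case order of this floor. On a manifold of bounded geometry, if the gradient has Hölder regularity $r\ge1$, the floor is of order
$$h^{\max\{r,\,2r-2\}}+C_\Phi^2h^2+\sigma^2 .$$
Here $C_\Phi$ measures the failure of the direction field to commute with transport, and $\sigma$ bounds an external disturbance. Each of the three terms is attained. In Euclidean space without disturbances, the floor is therefore smaller than every power of $h$ for uniformly smooth objectives. If the minimizer is unique, the undisturbed floor is zero, with no additional smoothness. At the lowest regularity we also find the optimal leading constant, both with and without a Lipschitz condition on the direction field.

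## 1 Introduction

Constant step size methods are usually analyzed by setting the gain of an aligned direction against the second order term of the descent lemma. For directions that are only known to be bounded, this gives an error floor proportional to the step size. Analyses of this kind run from pseudogradient methods [2] to the PL theory of stochastic and biased gradients [3, 4, 5].

Wang, Patil and Dixon [1] carried the argument over to a closed loop system on a manifold, in which a velocity tracks a slowly varying target direction. Their main theorem bounds the limit superior of a Lyapunov function $V_k$ by
$$\Big(L+\frac{6L_\delta^2}{\eta}\Big)\frac{D^2h}{a\mu}. \tag{1}$$
Here $L$, $\mu$, $a$ and $D$ are the smoothness, PL, alignment and boundedness constants, $\eta$ is the lifting parameter, and $L_\delta$ is a Lipschitz constant of the target. That analysis uses the slow variation of the target only to control the tracking error, and it gives no lower bound.

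This leaves a basic question: *How much error can a bounded, aligned and slowly varying direction field actually sustain?* The answer rests on the fact that a slowly varying direction is nearly aligned with the gradient at several consecutive iterates. The objective can then fail to decrease only through its behavior between iterates, which is a quadrature error. Our contributions are as follows.

**(i) The Order of the Floor:** We prove linear convergence to a floor of order $h^{\max\{r,2r-2\}}+C_\Phi^2h^2+\sigma^2$, and we show that no term can be improved.

**(ii) Exact Convergence:** If the minimizer is unique, $V_k$ tends to zero linearly. The direction field need not vanish with the gradient.

**(iii) Optimal Constants:** For the exponential map and parallel transport, we replace (1) by $(1+o(1))LD^2h/(8a\mu)$. With no regularity of the direction field, which may even be random, the floor is $(2-\eta)LD^2h/(4\eta a\mu)$. Both constants are optimal.

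## 2 Related Work

The closest result is the main theorem of [1]. In Euclidean space without momentum, Demidovich et al. [5] treat a very general alignment and second moment condition, and Ajalloeian and Stich [4] separate a bias floor from a variance floor. For bounded aligned directions, this theory gives $O(h)$. The case $\eta=1$ of the first part of Theorem 4.1 is the standard argument. Momentum under the PL condition is studied in [6, 7] for directions given by stochastic gradients. To our knowledge, no earlier work obtains a floor whose exponent grows with the smoothness of the objective for this class of methods.

Several tools are borrowed. Marumo and Takeda [8] used a trapezoidal inequality under a Hölder Hessian to analyze a heavy ball method. Rebjock and Boumal [9] showed that $C^2$ PL functions have a Morse-Bott structure, and [10] gives a global least squares form. Lemma B.7 is a uniform local version of this structure. Positive quadrature on equally spaced nodes goes back to Wilson [11]. Adding a position and velocity cross term to a Lyapunov function is classical for damped mechanical systems.

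## 3 Geometric Setup and Problem Formulation

### 3.1 The Riemannian Configuration

Let $\mathcal M$ be a finite dimensional Riemannian manifold with a smooth retraction $R$ and a smooth vector transport $\mathcal T$. Let $f\colon\mathcal M\to\mathbb R$ have finite infimum $f^\star$. Along a trajectory $(\theta_k)$ we write
$$g_k=\operatorname{grad}f(\theta_k),\qquad G_k=\|g_k\|,\qquad F_k=f(\theta_k)-f^\star .$$
The transport from $\theta_k$ to $\theta_{k+1}$ is denoted by $\mathcal T_k$.

### 3.2 The Extended Dynamical System

Fix $h>0$ and $\eta\in(0,1]$, and put $\beta=1-\eta$. A generator $\Phi$ produces a target $d_k\in T_{\theta_k}\mathcal M$ from the gradient and an internal memory. The dynamics are
$$\tilde v_{k+1}=\beta v_k+\eta(d_k+e_k),\qquad \theta_{k+1}=R_{\theta_k}(-h\tilde v_{k+1}),\qquad v_{k+1}=\mathcal T_k\tilde v_{k+1}, \tag{2}$$
where $e_k$ is an arbitrary disturbance with $\|e_k\|\le\sigma$. The theorem of [1] concerns $\sigma=0$. As in that paper, the residual, the target drift and the Lyapunov function are
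$$z_k=v_k-d_k,\qquad \delta_k=d_{k+1}-\mathcal T_kd_k,\qquad V_k=F_k+\|z_k\|^2 .$$

The hypotheses are stated in Appendix B.1. Assumptions B.1 to B.4 are those used in [1], extended to allow the disturbance. They are $L$-smoothness, the PL condition, alignment $\langle g_k,d_k\rangle\ge aG_k^2$ with inputs bounded by $D$, and Lipschitz drift. Assumption B.5 says that the gradient is uniformly of class $C^r$ and that the geometry is bounded. Thus $r=1$ means a Lipschitz gradient and $r=2$ means a Lipschitz Hessian.

## 4 The Quadrature-Lyapunov Analysis

### 4.1 Descent as a Quadrature Rule

The descent lemma estimates the change of $f$ from its slope at the start of a step. Using both endpoints gives an inequality of the form
$$F_{k+1}-F_k\le-\frac h2\big(\langle g_k,\tilde v_{k+1}\rangle+\langle g_{k+1},v_{k+1}\rangle\big)+hq . \tag{3}$$
When the drift is small, alignment controls both inner products, and only the trapezoidal defect $q$ remains.

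**Theorem 4.1.** Let Assumptions B.1 and B.2 hold.

**Arbitrary Direction Fields.** Let $e_k=0$, and fix an initial state with $\|v_0\|\le D$. Let the $d_k$ be random vectors with $\mathbb E\|d_k\|^2\le D^2$ and $\mathbb E\langle g_k,d_k\rangle\ge a\,\mathbb EG_k^2$. If $a\mu h\le\eta/8$, then for some $C$ independent of $k$,
$$\mathbb EF_k\le\frac{(2-\eta)LD^2h}{4\eta a\mu}+C(1-2a\mu h)^k . \tag{4}$$

**Slowly Varying Direction Fields.** Let Assumption B.3 hold and let $a\mu h\le1$. Suppose that for all $k$ we have $\|\delta_k\|\le\delta$, and that (3) holds with some $q\ge0$. Put
$$b=\sigma+\frac{2-\eta}{2\eta}\,\delta,\qquad G_*=\frac{b+\sqrt{b^2+4aq}}{2a},\qquad\lambda=\max\Big\{\beta,\frac1{1+a\mu h}\Big\}.$$
Then
$$\|z_k\|\le\beta^k\|z_0\|+\sigma+\frac\delta\eta,\qquad F_k\le\frac{G_*^2}{2\mu}+\lambda^k\Big(F_0+kh\|z_0\|\frac{D+\sigma}{a}\Big). \tag{5}$$

Under Assumptions B.1 to B.4 one may take $\delta=O(h)$ and $q=LD^2h$. For the exponential map and parallel transport one may take $q=LD^2h/4$. These facts are proved in Appendix B.2. For $\sigma=0$ and $h\to0$ they give, respectively,
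$$\limsup_k V_k\le(1+o(1))\frac{LD^2h}{2a\mu}\qquad\text{and}\qquad\limsup_kV_k\le(1+o(1))\frac{LD^2h}{8a\mu}. \tag{6}$$
In contrast to (1), neither $\eta$ nor the Lipschitz constant of the field enters at leading order.

### 4.2 Sharp Uniform Ultimate Boundedness

Two further ideas take us past the trapezoidal rule. First, alignment is a one sided inequality, so a higher order rule must have positive weights. Second, a smooth PL function is locally a quadratic form in a quantity that vanishes at the minimizers. Its quadrature error therefore shrinks as the objective decreases, and the estimate can be iterated.

**Theorem 4.2 (main result).** Let Assumptions B.1 to B.4 hold.

**Order of the Floor.** Let Assumption B.5 hold with $r\ge1$. There are $h_0,c,C>0$ such that, whenever $h\le h_0$ and $\sigma\le h_0$, every trajectory satisfies
$$V_k\le Ce^{-chk}+C\big(h^{\max\{r,\,2r-2\}}+C_\Phi^2h^2+\sigma^2\big)\qquad\text{for all }k\ge0. \tag{7}$$
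The constants depend only on $\mathcal M,r,H,L,\mu,a,D,\eta,L_\Phi,L_y$ and an upper bound for $C_\Phi$.

**Exact Convergence.** Let $\sigma=0$. Suppose that $\mathcal M$ is complete and $f$ has a unique minimizer, or that $\|d_k\|\le KG_k$ for a constant $K$ and all $k$. There are $h_0,c,C>0$ such that $V_k\le Ce^{-chk}$ for all $h\le h_0$ and $k\ge0$. Assumption B.5 is not needed.

Both theorems are proved in Appendix B.

In Euclidean space one has $C_\Phi=0$ in the setting of [1]. For $r=1,2,3,4,\dots$ the undisturbed floor is then of order $h,h^2,h^4,h^6,\dots$. Since $V_k\ge\|z_k\|^2$, the tracking tube shrinks accordingly.

The case $\|d_k\|\le KG_k$ is routine. It covers Lipschitz generators that are aligned for every possible gradient, since continuity then forces $\Phi(y,0)=0$. The case of a unique minimizer rests on a different mechanism: a velocity that turns slowly cannot stay large inside a small ball.

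Uniqueness is often automatic. By [10, Corollary 1.4], a smooth globally PL function on a complete connected manifold has a single minimizer if its set of minimizers is compact. So the undisturbed floor vanishes for every such objective with compact sublevel sets.

## 5 Optimality of the Bounds

**Theorem 5.1.** Fix $0<\mu<L$, $a,D>0$ and $\eta\in(0,1]$. All examples below use the exponential map and parallel transport, satisfy Assumptions B.1 to B.3, and have $F_k$ independent of $k$. Unless stated otherwise, they have $\sigma=0$ and satisfy Assumption B.4 with $C_\Phi=0$.

**Smoothness Term.** For every $r\ge1$ there is one function on $\mathbb R^3$ satisfying Assumption B.5, and a constant $c>0$, such that every small $h$ admits a trajectory with $F_k\ge c\,h^{\max\{r,2r-2\}}$.

**Geometric Term.** For every $C_\Phi>0$ there is a function on a surface, satisfying Assumption B.5 for all $r$, such that every small $h$ admits a trajectory satisfying Assumption B.4 with this $C_\Phi$ and
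$$F_k=\frac{1+o(1)}{2\mu}\Big(\frac{(2-\eta)C_\Phi Dh}{2\eta a}\Big)^2 .$$

**Disturbance Term.** For every $\sigma>0$, a quadratic admits a trajectory with $F_k=\sigma^2/(2a^2\mu)$.

**Constants.** The constant $1/8$ in (6) cannot be decreased. If Assumption B.4 is dropped, a quadratic admits deterministic trajectories that attain the floor in (4) up to a factor $1+o(1)$.

The constructions are given in Appendix C.

## 6 Limitation and Future Directions

Like [1], we assume alignment along the trajectory, which is not automatic for targets built from averaged gradients. The step size and lifting parameter are constant, and the constants in (7) are not optimized. The disturbance is treated as adversarial, so centered noise may allow smaller floors. For $\eta<1$, the undisturbed examples start with a nonzero velocity. For $\eta=1$, the initial velocity does not affect the iterates.

## 7 Conclusion

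The worst case RLO floor has three sources: oscillation of the objective between iterates, turning of the direction field relative to transport, and external disturbance. We found the exact order of each. Without disturbances, a floor of order $h$ is ruled out by a Hölder continuous Hessian, and any floor is ruled out by a unique minimizer.

## References

[1] Y. Wang, O. S. Patil, W. E. Dixon. Riemannian Lyapunov Framework: Optimization as closed loop control on Riemannian manifolds. arXiv:2601.22284, 2026.

[2] B. T. Polyak, Ya. Z. Tsypkin. Pseudogradient adaptation and training algorithms. *Automation and Remote Control*, 1973.

[3] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

[4] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

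[5] Y. Demidovich, G. Malinovsky, I. Sokolov, P. Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

[6] B. Gess, S. Kassing. Exponential convergence rates for momentum stochastic gradient descent in the overparametrized setting. arXiv:2302.03550, 2023.

[7] Z. Wang, A. Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

[8] N. Marumo, A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073, 2023.

[9] Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Mathematical Programming*, 2024.

[10] N. Boumal, C. Criscitiello, Q. Rebjock. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

[11] M. W. Wilson. Discrete least squares and quadrature formulas. *Mathematics of Computation*, 1970.

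## A Notations

| Symbol | Description |
|---|---|
| $a,\mu,L,D$ | The constants $\mu_\Phi,\mu_{\rm PL},L_g,D_{max}$ of [1] |
| $h,\eta,\beta$ | Step size, lifting parameter, and $1-\eta$ |
| $F_k,G_k$ | Objective gap and gradient norm |
| $z_k,\delta_k,e_k$ | Residual, target drift, and disturbance |
| $r=m+\alpha$ | Regularity of the gradient, with $m\ge0$ an integer and $0<\alpha\le1$ |
| $\lvert\cdot\rvert,\ \partial$ | Euclidean norm and derivative in coordinates |
| $c,C,O(\cdot)$ | Constants independent of $h,k,\sigma$ and the trajectory, except in (4) and its proof |

## B Assumptions and Proofs of Theorems 4.1 and 4.2

### B.1 Definitions and Assumptions

**Assumption B.1 (Smoothness and Isometric Transport).** The transport is a linear isometry, and for all $\theta$ and $\xi\in T_\theta\mathcal M$,
$$f(R_\theta\xi)\le f(\theta)+\langle\operatorname{grad}f(\theta),\xi\rangle+\tfrac L2\|\xi\|^2,\qquad\|\operatorname{grad}f(R_\theta\xi)-\mathcal T\operatorname{grad}f(\theta)\|\le L\|\xi\| .$$
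The second inequality is the form of gradient Lipschitz continuity that [1] uses to bound $\delta_k$.

**Assumption B.2 (PL Condition).** $\|\operatorname{grad}f\|^2\ge2\mu(f-f^\star)$ on $\mathcal M$, with $\mu>0$.

**Assumption B.3 (Alignment and Boundedness).** We have $\|v_0\|\le D$, and for some $a>0$ and all $k$,
$$\langle g_k,d_k\rangle\ge aG_k^2,\qquad\|e_k\|\le\sigma,\qquad\|d_k+e_k\|\le D .$$

**Assumption B.4 (Lipschitz Drift).** For all $k$,
$$\|\delta_k\|\le L_\Phi\|g_{k+1}-\mathcal T_kg_k\|+L_yh(G_k+G_{k+1})+C_\Phi h\|\tilde v_{k+1}\| .$$

This follows from the Lipschitz assumption of [1] by changing the gradient, the memory and the base point one at a time. There, $\Phi$ is $L_\Phi$-Lipschitz in the gradient and $L_\Phi^y$-Lipschitz in the memory. The memory moves by at most $L_\Psi h$ times the gradient norm, and $\Phi$ commutes with transport along $\xi$ up to an error $C_\Phi\|\xi\|$. One takes $L_y=L_\Phi^yL_\Psi$.

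**Assumption B.5 (Regularity $r=m+\alpha\ge1$).** The manifold is complete, $R=\exp$, and $\mathcal T$ is parallel transport. There are $H$, and $\rho>0$ below the injectivity radius, such that the following hold in normal coordinates on every ball of radius $\rho$.

1. The metric matrix lies between $\frac12I$ and $2I$, and its derivatives of each order are bounded independently of the center. This is the coordinate form of bounded geometry.
2. If the center satisfies $f\le f^\star+1$, the coordinate expression $\hat f$ of $f-f^\star$ has $C^{m+1,\alpha}$ norm at most $H$.

### B.2 Basic Estimates

**Uniform bounds.** By convexity and alignment,
$$\|v_k\|\le D,\qquad\|\tilde v_{k+1}\|\le D,\qquad G_k\le\bar G:=(D+\sigma)/a .$$
Hence $V_k$ is uniformly bounded for $\sigma\le1$, and Assumption B.4 gives $\|\delta_k\|\le Ch$. Taking $\xi=-g_k/L$ in Assumption B.1 gives $G_k^2\le2LF_k$. From (2),
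$$\tilde v_{k+1}=d_k+\beta z_k+\eta e_k,\qquad z_{k+1}=\mathcal T_k(\beta z_k+\eta e_k)-\delta_k . \tag{8}$$

**Distance to the minimizers.** We recall a standard argument [3]. Along the gradient flow,
$$\tfrac d{dt}\sqrt{f-f^\star}\le-\sqrt{\mu/2}\,\|\operatorname{grad}f\|$$
as long as $f>f^\star$. The flow therefore has finite length. On a complete manifold it converges to a minimizer, and
$$\operatorname{dist}(\theta_k,\operatorname{argmin}f)\le\sqrt{2F_k/\mu}\le G_k/\mu . \tag{9}$$

**The trapezoidal defect.** Assumption B.1 gives
$$|\langle g_{k+1},v_{k+1}\rangle-\langle g_k,\tilde v_{k+1}\rangle|\le Lh\|\tilde v_{k+1}\|^2 . \tag{10}$$
Together with the descent inequality, this yields (3) with $q=LD^2h$.

For the exponential map and parallel transport, let $\phi(t)=f(\exp_{\theta_k}(-th\tilde v_{k+1}))$. Then $\phi'$ is $Lh^2D^2$-Lipschitz, and integration by parts gives
$$\phi(1)-\phi(0)-\tfrac12\big(\phi'(0)+\phi'(1)\big)=\int_0^1(\tfrac12-t)\phi''(t)\,dt . \tag{11}$$
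Thus (3) holds with $q=LD^2h/4$.

### B.3 Proof of Theorem 4.1

**Arbitrary direction fields.** Convexity gives $\mathbb E\|\tilde v_k\|^2\le D^2$. All expectations below are finite because $G_{k+1}\le G_k+Lh\|\tilde v_{k+1}\|$. Set
$$\nu=2\eta a\mu h,\qquad U_k=\mathbb EF_k-\frac{(1+\beta)LD^2h^2}{2\nu},\qquad\Delta_{k+1}=\frac{LD^2h^2}2-h\,\mathbb E\langle g_k,\tilde v_{k+1}\rangle .$$
The constant subtracted in $U_k$ is the floor in (4). The descent inequality gives $U_{k+1}\le U_k+\Delta_{k+1}$. For $k\ge1$, (2), (10), alignment and the PL condition give
$$\mathbb E\langle g_k,\tilde v_{k+1}\rangle\ge\beta\,\mathbb E\langle g_{k-1},\tilde v_k\rangle-\beta LD^2h+2\eta a\mu\,\mathbb EF_k .$$
Equivalently, $\Delta_{k+1}\le\beta\Delta_k-\nu U_k$.

Since $0<\nu\le\eta^2/4$, the polynomial $x^2-(1+\beta-\nu)x+\beta$ has discriminant $\eta^2-2\nu(1+\beta)+\nu^2>0$. Its roots satisfy $0\le\lambda_2<\lambda_1<1$. From $\lambda_1\lambda_2=\beta$ and $(1-\lambda_1)(1-\lambda_2)=\nu$ we get $\lambda_2\ge\beta$, and hence $\lambda_1\le1-\nu/\eta=1-2a\mu h$.

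Let $W_k=(1-\lambda_2)U_k+\lambda_2\Delta_k$. For $k\ge1$,
$$W_{k+1}\le(1-\lambda_2)U_k+\Delta_{k+1}\le(1-\lambda_2-\nu)U_k+\beta\Delta_k=\lambda_1W_k .$$
Also, $U_{k+1}\le\lambda_2U_k+W_{k+1}$ for $k\ge0$. Therefore
$$U_k\le\lambda_1^k\Big(|U_0|+\frac{|W_1|}{\lambda_1-\lambda_2}\Big),$$
which proves (4).

**Slowly varying direction fields.** The bound on $z_k$ follows from (8). Put $Z_0=\sigma+\beta\delta/\eta$ and $Z_1=\sigma+\delta/\eta$, so that $Z_0+Z_1=2b$. Then
$$\|\tilde v_{k+1}-d_k\|\le Z_0+\beta^{k+1}\|z_0\|,\qquad\|v_{k+1}-d_{k+1}\|\le Z_1+\beta^{k+1}\|z_0\| .$$
Alignment at both endpoints turns (3) into
$$F_{k+1}-F_k\le-\frac h2\sum_{i=0}^1\big(aG_{k+i}^2-Z_iG_{k+i}\big)+hq+h\beta^{k+1}\|z_0\|\bar G .$$
We may assume $q>0$, since the case $q=0$ follows by taking a limit. We have $aG_*^2=bG_*+q$ and $G_*\ge b/a$. Hence the numbers $a_i=a-Z_i/(2G_*)$ lie in $[0,a]$, and $a_0+a_1\ge a$. With $F_*=G_*^2/(2\mu)$,
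$$bG_*/2+q=\mu(a_0+a_1)F_* .$$
Apply $G\le G^2/(2G_*)+G_*/2$ and then the PL condition. This gives
$$(1+h\mu a_1)(F_{k+1}-F_*)\le(1-h\mu a_0)(F_k-F_*)+h\beta^{k+1}\|z_0\|\bar G .$$
The ratio $(1-h\mu a_0)/(1+h\mu a_1)$ lies in $[0,(1+a\mu h)^{-1}]$. Iterating proves (5). ∎

### B.4 Proof of Theorem 4.2: Order of the Floor

Apply (5) with $\delta=Ch$ and $q=LD^2h$. For small $h$ and $\sigma$,
$$V_k\le Ce^{-chk}+C(h+\sigma^2). \tag{12}$$
This proves the case $r=1$. It also shows that for every $\gamma>0$ there is $T_\gamma$ such that $V_k\le\gamma^2$ for all $k\ge T_\gamma/h$, once $h_0$ is small enough.

Let $1<r\le2$. For $k\ge T_1/h$, Assumption B.5 gives $|\phi''(t)-\phi''(\frac12)|\le Ch^{r+1}$ in (11). The kernel $\frac12-t$ has integral zero, so (3) holds with $q=Ch^r$. Applying (5) from that time on proves (7).

From now on let $r>2$, so that $m\ge2$. Put $\alpha'=\min\{1,r-2\}$.

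**Lemma B.6 (Positive Quadrature).** There are an integer $N\ge m$ and weights $w_0,\dots,w_N\ge\frac12$, depending only on $m$, such that
$$\int_0^NP(t)\,dt=\sum_{j=0}^Nw_jP(j)$$
for every polynomial $P$ of degree at most $2m$.

*Proof.* On this finite dimensional space, the forms $\frac1N\sum_{j=0}^NP(j/N)Q(j/N)$ converge to the $L^2[0,1]$ inner product. For large $N$, let the polynomial $Q_N$ represent the functional $P\mapsto\int_0^1P$ in the $N$th form. Then $Q_N\to1$ uniformly on $[0,1]$. Take $N$ large, set $w_j=Q_N(j/N)$, and rescale the interval. ∎

**Lemma B.7 (Uniform Factorization).** Let $\hat f\ge0$ be defined on the Euclidean ball of radius $\rho$ about the origin. Suppose its $C^{m+1,\alpha}$ norm is at most $H$, and $|\partial\hat f|^2\ge2\mu'\hat f$. Let $\hat f(x^\star)=0$ with $|x^\star|\le\rho/2$. Then, on a ball of radius $\rho_1$ about $x^\star$,
$$\hat f=\langle B\pi,\pi\rangle,\qquad|\pi|^2\le C\hat f,\qquad\|\pi\|_{C^{m,\alpha}}+\|B\|_{C^{1,\alpha'}}\le C,$$
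for a vector valued function $\pi$ and a matrix valued function $B$. The constants $\rho_1,C>0$ depend only on $\rho,H,\mu',r$ and the dimension.

*Proof.* Expanding the PL inequality along an eigenvector of the Hessian at $x^\star$ shows that each eigenvalue is zero or at least $\mu'$. Write $x-x^\star=(s,t)$, with $s$ in the kernel and $t$ in the range of this Hessian.

Third derivatives are bounded, so $\partial_t^2\hat f\succeq\frac{\mu'}2I$ on a ball of uniform radius. By the implicit function theorem there is a map $\psi$ on a uniform ball $|s|<2\rho_1$ such that
$$\psi(0)=0,\qquad\partial_t\hat f(s,\psi(s))=0,\qquad\|\psi\|_{C^{m,\alpha}}\le C .$$
The function $u(s)=\hat f(s,\psi(s))\ge0$ has gradient $\partial_s\hat f(s,\psi(s))$, so $|\partial u|^2\ge2\mu'u$. Its gradient and Hessian vanish at $0$, and its Hessian is uniformly Lipschitz. After decreasing $\rho_1$, we have $|\partial^2u|\le\mu'/2$.

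For $|s|<\rho_1$, the point $s'=s-2\,\partial u(s)/\mu'$ satisfies $|s'|<2\rho_1$. Hence
$$0\le u(s')\le u(s)-|\partial u(s)|^2/\mu'\le-u(s),$$
so $u(s)=0$. Taylor's formula in $t$ now gives the factorization with
$$\pi=t-\psi(s),\qquad B=\int_0^1(1-\varsigma)\,\partial_t^2\hat f\big(s,\psi(s)+\varsigma\pi\big)\,d\varsigma\ \succeq\ \tfrac{\mu'}4I .$$
The norm bounds follow from the chain rule. ∎

**Lemma B.8 (Nearly Straight Windows).** Fix an integer $n$, and suppose $\|z_{k+j}\|+\sigma\le Z$ for $0\le j\le n$. Let $x_j$ be the normal coordinates of $\theta_{k+j}$ about $\theta_k$. If $h$ is small in terms of $n$, then in these coordinates
$$x_j=-jhv_k+O_n(hZ),\qquad d_{k+j}=v_k+O_n(Z)\qquad(0\le j\le n).$$

*Proof.* Join the iterates by their geodesic segments, each traversed in time $h$. The path has speed at most $D$, so it stays in the chart. Starting from velocity $-v_k$, it follows the geodesic flow except for jumps of the velocity at the nodes. These jumps have norm $\eta\|e_{k+j}-z_{k+j}\|\le Z$.

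The line $t\mapsto-tv_k$ is a geodesic in normal coordinates, and the geodesic vector field is uniformly Lipschitz for bounded velocities. By Gronwall's inequality, the two coordinate velocities differ by $O_n(Z)$ on $[0,nh]$. Integrating gives the first claim. The identity $d_{k+j}=v_{k+j}-z_{k+j}$ gives the second. ∎

The next lemma is the main step.

**Lemma B.9 (Halving).** Let $\varepsilon=h^{r-1}+C_\Phi h+\sigma$. There are $\gamma,h_0,T>0$ and $C_0\ge1$ with the following property. If $h\le h_0$, $C_0\varepsilon\le\Gamma\le\gamma$, and $V_k\le\Gamma^2$ for all $k\ge k_0$, then $V_k\le\Gamma^2/4$ for all $k\ge k_0+T/h$.

*Proof.* Take $\gamma\le1$. For $k\ge k_0$ we have $G_k\le\sqrt{2L}\,\Gamma$ and $\|z_k\|+\sigma\le2\Gamma$. Moreover,
$$h^r\le h\Gamma/C_0 . \tag{13}$$
Let $\tau\in(0,1)$ be a constant to be fixed in Step 3.

*Step 1: the residual becomes small relative to $\Gamma$.* Fix an integer $J\ge1$, let $k\ge k_0$, and apply Lemma B.8 with $n=mJ$ and $Z=2\Gamma$. Expand $\partial\hat f$ to degree $m$ along the line $t\mapsto-thv_k$. The remainder is $O_J(h^r)$, so by (13),
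$$\partial\hat f(x_j)=S(j)+O_J(h\Gamma)\qquad(0\le j\le mJ)$$
for a vector polynomial $S$ of degree at most $m$. Lagrange interpolation at $0,J,\dots,mJ$ gives
$$|S(1)-S(0)|\le\frac CJ\max_{0\le i\le m}|S(iJ)|\le\frac{C\Gamma}J+O_J(h\Gamma),$$
with $C$ independent of $J$. The metric matrix at $x_1$ and the matrix of $\mathcal T_k$ are both $I+O(h)$. Therefore
$$\|g_{k+1}-\mathcal T_kg_k\|\le C\Gamma/J+O_J(h\Gamma).$$
Insert this in Assumption B.4, and use (8) and $C_\Phi h+\sigma\le\Gamma/C_0$. We obtain
$$\|z_k\|+\sigma\le\big(\beta^{k-k_0}+C/J+C/C_0+O_J(h)\big)\Gamma .$$
Choose $J$, $C_0$ and an integer $k_1$ large, and then $h_0$ small, all in terms of $\tau$. Then
$$\|z_k\|+\sigma\le\tau\Gamma\qquad(k\ge k_0+k_1). \tag{14}$$
We also arrange that $C_0\ge1/\tau$ and $h_0^{\alpha'}\le\tau$.

*Step 2: the objective is nearly polynomial on a window.* All implied constants in this step are independent of $\tau$, $J$ and $C_0$. Let $k\ge k_0+k_1$, and take $N$ from Lemma B.6. By Lemma B.8, (14) and Lagrange interpolation, there is a curve
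$$x(t)=-thv_k+\omega(t),\qquad x(j)=x_j\ \ (0\le j\le N),\qquad\|\omega\|_{C^1[0,N]}\le Ch\tau\Gamma .$$
The function $\hat f$ satisfies the Euclidean PL inequality with $\mu'=\mu/2$. By (9), it has a zero within $\sqrt{2/\mu}\,\Gamma$ of the origin. For small $\gamma$ and $h_0$, the ball of Lemma B.7 contains both the curve and the line $-thv_k$ for $0\le t\le N$.

Along that line, let $P$ be the Taylor polynomial of $\pi$ of degree $m$ at $t=0$. Let $Q$ be the Taylor polynomial of $B$ of degree one. Replacing the line by the curve changes either composition by $O(\|\omega\|_{C^1})$ in $C^1$. For $\pi$ this follows from its $C^2$ bound. For $B$, the only additional term is the change in $\partial B$ multiplied by $hv_k$, which is $O(h\|\omega\|_{C^0}^{\alpha'})=O(h^{1+\alpha'})$. Thus, in the norm of $C^1[0,N]$,
$$\pi\circ x=P+O(h^r+h\tau\Gamma)=P+O(h\tau\Gamma),$$
$$B\circ x=Q+O(h^{1+\alpha'}+h\tau\Gamma)=Q+O(h\tau).$$
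We have $|\pi(x_j)|\le C\Gamma$ at $N+1\ge m+1$ nodes, so $\|P\|_{C^1[0,N]}\le C\Gamma$. Also $\|Q\|_{C^1[0,N]}\le C$. Consequently $\phi=\hat f\circ x$ satisfies
$$\|\phi-\langle QP,P\rangle\|_{C^1[0,N]}\le Ch\tau\Gamma^2 . \tag{15}$$
At the nodes, Lemma B.8 gives $x'(j)=-hd_{k+j}+O(h\tau\Gamma)$. Hence
$$\phi'(j)=-h\langle g_{k+j},d_{k+j}\rangle+O(h\tau\Gamma^2). \tag{16}$$

*Step 3: quadrature.* The derivative of $\langle QP,P\rangle$ has degree at most $2m$, so the rule of Lemma B.6 integrates it exactly. By (15) and (16),
$$F_{k+N}-F_k=\int_0^N\phi'\le-h\sum_{j=0}^Nw_j\langle g_{k+j},d_{k+j}\rangle+C_1h\tau\Gamma^2,$$
where $C_1$ is independent of $\tau$. Every term of the sum is nonnegative, and the first is at least $\frac12aG_k^2\ge a\mu F_k$. Hence
$$F_{k+N}\le(1-a\mu h)F_k+C_1h\tau\Gamma^2 .$$
Iterating and adding (14) gives
$$V_k\le\Big((1-a\mu h)^{\lfloor(k-k_0-k_1)/N\rfloor}+\frac{C_1\tau}{a\mu}+\tau^2\Big)\Gamma^2 .$$
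Fix $\tau$ so that the last two terms sum to at most $1/8$. For a suitable $T$, the first term is at most $1/8$ whenever $k\ge k_0+T/h$. ∎

To finish, decrease $h_0$ so that $C_0\varepsilon\le\gamma$ and so that (12) gives $V_k\le\gamma^2$ for $k\ge T_\gamma/h$. Apply Lemma B.9 with $\Gamma=\gamma,\gamma/2,\gamma/4,\dots$ for as long as $\Gamma\ge C_0\varepsilon$. For every $i\ge0$, this yields
$$V_k\le\max\{4^{-i}\gamma^2,\ C_0^2\varepsilon^2\}\qquad\text{when }k\ge\lceil T_\gamma/h\rceil+i\lceil T/h\rceil .$$
Since $V_k$ is uniformly bounded at earlier times, (7) follows. ∎

### B.5 Proof of Theorem 4.2: Exact Convergence

Write $\zeta_k=\|z_k\|$ and $s_k=\|v_k\|$, so that $s_{k+1}=\|\tilde v_{k+1}\|$. Assumptions B.1 and B.4 give $\|\delta_k\|\le Ch(s_{k+1}+G_k)$. By (8), the descent inequality and Young's inequality,
$$F_{k+1}-F_k\le-\frac{ah}2G_k^2+\frac h{2a}\zeta_k^2+\frac{Lh^2}2s_{k+1}^2, \tag{17}$$
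$$\zeta_{k+1}^2-\zeta_k^2\le-\eta\zeta_k^2+\|\delta_k\|^2/\eta\le-\eta\zeta_k^2+C_2h^2(s_{k+1}^2+G_k^2). \tag{18}$$

If $\|d_k\|\le KG_k$, then $s_{k+1}\le KG_k+\zeta_k$. Adding (17) and (18) and using the PL condition gives $V_{k+1}\le(1-ch)V_k$ for small $h$.

Now suppose that $\theta^\star$ is the unique minimizer. Near it define $X(\theta)=-\exp_\theta^{-1}(\theta^\star)$, whose norm is $\operatorname{dist}(\theta,\theta^\star)$. The smooth map
$$(\theta,\xi)\mapsto\mathcal T^{-1}X(R_\theta\xi)-X(\theta)$$
vanishes at $\xi=0$. Because $X(\theta^\star)=0$, its derivative in $\xi$ at $(\theta^\star,0)$ is the identity. Thus, near $(\theta^\star,0)$,
$$\langle X(R_\theta\xi),\mathcal T\xi\rangle-\langle X(\theta),\xi\rangle\ge\tfrac12\|\xi\|^2 .$$
Estimate (12) does not use Assumption B.5. It shows, with (9), that for small $h$ this inequality applies to every step after some time $k_0=\lceil T/h\rceil$.

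Put $Y_k=\langle X(\theta_k),v_k\rangle$. Using $\tilde v_{k+1}=v_k-\eta z_k$ and (9), we obtain for $k\ge k_0$
$$Y_{k+1}-Y_k\le-\frac h2s_{k+1}^2+\frac\eta\mu\zeta_kG_k,\qquad s_{k+1}^2-s_k^2\le2\eta\zeta_ks_{k+1}.$$
Let $M=1/(8C_2)$, choose $\kappa>0$ with $32\kappa^2\eta\le M$, and define
$$P_k=Y_k+\kappa s_k^2+M\zeta_k^2/h .$$
Young's inequality gives
$$2\kappa\eta\zeta_ks_{k+1}\le\frac h8s_{k+1}^2+\frac{M\eta}{4h}\zeta_k^2,\qquad\frac\eta\mu\zeta_kG_k\le\frac{M\eta}{4h}\zeta_k^2+\frac{\eta h}{M\mu^2}G_k^2 .$$
Together with (18), these imply
$$P_{k+1}-P_k\le-\frac h4s_{k+1}^2-\frac{M\eta}{2h}\zeta_k^2+C_3hG_k^2 . \tag{19}$$

Set $W_k=F_k+\epsilon P_k$ with $\epsilon=\min\{a/(4C_3),\kappa\mu/2\}$. By (9), $|Y_k|\le\kappa s_k^2/2+F_k/(\kappa\mu)$. Hence $W_k$ lies between two positive constant multiples of $F_k+s_k^2+\zeta_k^2/h$. For small $h$, (17) and (19) give
$$W_{k+1}-W_k\le-c\big(hG_k^2+hs_{k+1}^2+\zeta_k^2/h\big)\le-c'hW_k .$$
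The last step uses the PL condition and $s_k^2\le2s_{k+1}^2+2\zeta_k^2$.

By (5), $\zeta_{k_0}=O(h)$, so $W_{k_0}\le C$. Since $V_k\le CW_k$ for $k\ge k_0$, and $V_k$ is uniformly bounded before that, the claim follows. ∎

## C Proof of Theorem 5.1

### C.1 Smoothness Term

Choose $\mu<\mu'<L$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $j\ge0$ and a small constant $\kappa>0$, set
$$\ell_j=2^{-j},\qquad w_j=\max\{\ell_j,\ell_j^{r/2}\},\qquad A_j=\kappa\,\ell_j^{r+1}/w_j .$$
On $\mathbb R^3$ define $f=\frac{\mu'}2E^2$, where
$$E(x,s,t)=t+\sum_{j\ge0}A_j\,\chi(s-5j)\,\chi(t/w_j)\sin(2\pi x/\ell_j).$$
The summands have disjoint supports, and $A_j/w_j\le\kappa\ell_j$. Thus $\partial_tE\ge1-C\kappa$. For small $\kappa$ this gives the PL condition with constant $\mu$ and $f^\star=0$.

Write $f=\mu't^2/2+\sum_jf_j$ according to these supports. The function $f_j$ has size $O(w_jA_j)$, and each derivative costs at most a factor $C/\ell_j$. Hence
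$$|\partial^if_j|\le C_i\,\kappa\,\ell_j^{\,r+1-i}.$$
The case $i=2$ gives Assumption B.1 for small $\kappa$. The cases $i=m+1$ and $i=m+2$ bound the increment of $\partial^{m+1}f_j$ over a distance $u$ by $C\min\{\ell_j^\alpha,\ell_j^{\alpha-1}u\}\le Cu^\alpha$. At most two summands contribute to any increment, so Assumption B.5 holds.

Given $h\le1/D$, choose $j$ with $S:=\ell_j/h\in(D/2,D]$. Put
$$\nu=2\pi A_j/\ell_j,\qquad t_*=\frac{S\nu}{2a\mu'} .$$
Since $\nu\le2\pi\kappa w_j$, we have $\nu\le1$ and $t_*\le w_j$ for small $\kappa$. Take
$$\theta_k=(-k\ell_j,\,5j,\,t_*),\qquad d_k=v_k=(S,0,0).$$
This solves (2) with $\delta_k=0$. The gradient is $g_k=\mu't_*(\nu,0,1)$, so
$$\langle g_k,d_k\rangle=2a\mu'^2t_*^2\ge aG_k^2 .$$
Finally,
$$F_k=\frac{\mu'}2t_*^2\ge c\,\frac{\ell_j^{2r}}{w_j^2}\ge c'\,h^{\max\{r,2r-2\}} .$$

### C.2 Geometric Term

Let $\kappa=C_\Phi/D$. Give $\mathbb R^2$ the metric $e^{2\omega(t)}dx^2+dt^2$, where $\omega'$ is smooth, takes values in $[0,\kappa]$, equals $\kappa$ near $0$, and vanishes for $|t|\ge1/\kappa$. This surface has bounded geometry.

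The function $f=\mu t^2/2$ is PL with constant $\mu$. Its Hessian has eigenvalues $\mu$ and $\mu t\omega'(t)$, both at most $\mu$ in absolute value. It satisfies Assumption B.5 for all $r$.

Use the orthonormal frame $E_1=e^{-\omega}\partial_x$, $E_2=\partial_t$. It satisfies
$$\nabla_{E_1}E_1=-\omega'E_2,\qquad\nabla_{E_1}E_2=\omega'E_1,\qquad\nabla_{E_2}E_i=0 .$$
Near $t=0$, a unit speed geodesic with tangent $\cos\vartheta\,E_1+\sin\vartheta\,E_2$ therefore obeys $\vartheta'=\kappa\cos\vartheta$ and $t'=\sin\vartheta$.

Let $\sin\vartheta_0=\tanh(\kappa hS/2)$. An arc of length $hS$ that starts with angle $-\vartheta_0$ ends at the same height with angle $\vartheta_0$. Concatenate such arcs at a height $t_*=O(h)$. In the frame, this solves (2) with
$$\tilde v_{k+1}=S(-\cos\vartheta_0,\ \sin\vartheta_0),\qquad v_k=S(-\cos\vartheta_0,\ -\sin\vartheta_0),$$
$$d_k=S\Big(-\cos\vartheta_0,\ \frac{2-\eta}\eta\sin\vartheta_0\Big).$$
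Choose $S\le D$ so that $\|d_k\|=D$. Then $S\to D$ as $h\to0$.

The vector field with these constant components has covariant derivative of norm at most $\kappa D=C_\Phi$. This gives Assumption B.4. Alignment holds with equality when
$$\mu t_*=\frac{(2-\eta)S\sin\vartheta_0}{\eta a}=(1+o(1))\frac{(2-\eta)C_\Phi Dh}{2\eta a},$$
and then $F_k=(\mu t_*)^2/(2\mu)$.

### C.3 Disturbance Term

On $\mathbb R$, take $f=\mu t^2/2$, $\theta_k=\sigma/(a\mu)$, $v_k=0$, $d_k=\sigma$ and $e_k=-\sigma$.

### C.4 Constants

**The constant in (6).** Choose $\mu<\mu'<L'<L$ and put $\ell=hD$. Let $\psi'$ be the $\ell$-periodic triangular wave with mean zero, slopes $\pm L'$ and maximum $\psi'(0)=L'\ell/4$. Let $\psi$ be its primitive with $\psi(0)=0$, so that $\psi=O(h^2)$.

Define $t_*>0$ by
$$a\big(\mu'^2t_*^2+(L'\ell/4)^2\big)=L'\ell D/4 .$$
Then $t_*$ has order $\sqrt h$. Let $\chi_1\colon\mathbb R\to[0,1]$ be smooth, supported in $[\frac12,\frac32]$ and equal to $1$ near $1$. Set
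$$f(x,t)=\tfrac{\mu'}2t^2+\chi_1(t/t_*)\,\psi(x).$$
Almost everywhere, its Hessian is $\operatorname{diag}(\chi_1\psi'',\mu')+O(\sqrt h)$. On the support of the perturbation,
$$f=(1+O(h))\,\mu't^2/2,\qquad\partial_tf=(1+O(h))\,\mu't .$$
So Assumptions B.1 and B.2 hold for small $h$, with $f^\star=0$.

The trajectory $\theta_k=(-k\ell,t_*)$, $d_k=v_k=(D,0)$ has zero drift. It is aligned by the choice of $t_*$, and
$$F_k=(1+o(1))\frac{L'D^2h}{8a\mu'} .$$
Since $L'$ and $\mu'$ can be arbitrarily close to $L$ and $\mu$, the constant $1/8$ is optimal.

**The constant in (4).** On $\mathbb C\times\mathbb R$, take $f(w,t)=\frac L2|w|^2+\frac\mu2t^2$ and
$$\theta_k=(\varrho e^{ik\vartheta},t_*),\qquad\vartheta=h^{1/4}.$$
Define $v_k=(\theta_{k-1}-\theta_k)/h$ and $d_k=(v_{k+1}-\beta v_k)/\eta$, so that (2) holds. With $S=\|v_k\|=2\varrho\sin(\vartheta/2)/h$, direct calculation gives
$$\|d_k\|=\frac{S\,|1-\beta e^{-i\vartheta}|}\eta,\qquad\langle g_k,d_k\rangle=\frac{L\varrho^2(1+\beta)(1-\cos\vartheta)}{h\eta}=\frac{(2-\eta)LS^2h}{2\eta}.$$
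Choose $\varrho$ so that $\|d_k\|=D$. Then $S\le D$, $S\to D$ and $\varrho^2=O(h^{3/2})$. For small $h$ we can therefore choose $t_*$ with
$$a(L^2\varrho^2+\mu^2t_*^2)=\langle g_k,d_k\rangle .$$
Alignment then holds with equality, and
$$F_k=(1+o(1))\frac{(2-\eta)LD^2h}{4\eta a\mu}.\qquad∎$$
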